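\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\wef}{w^{\mathrm{ef}}}
\newcommand{\wtr}{w^{\mathrm{tr}}}
\newcommand{\wbic}{w^{\mathrm{bic}}}
\newtheorem{mech}{Mechanism}

\begin{document}

\title{Second-best welfare in one-sided matchings:\\ How far beyond random priority?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider matching $n$ agents to $n$ items without money, and ask how much of the \emph{second-best} social welfare a truthful-in-expectation mechanism can guarantee. The second best is either the welfare of the best envy-free lottery for the given profile or, when agents are independent draws from an unknown common prior, the welfare of the best incentive compatible mechanism for that prior. Values for different items may be arbitrarily correlated. For unit-range valuations we prove that the optimal ratio is $\Theta(n^{-3/7})$, whereas every ordinal mechanism, random priority included, has ratio $O(n^{-1/2})$. For unit-sum valuations the optimal ratio is $\Theta(n^{-1/2})$, and random priority attains it. If agents may stay unmatched, the two optimal ratios become $\Theta(n^{-2/5})$ and $\Theta(n^{-1/3})$. These losses come from not knowing the prior: when it is known, the worst-case ratio between dominant-strategy and Bayesian mechanisms is $\Theta(\log\log n/\log n)$.
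\end{abstract}

\section{Introduction}\label{sec:intro}

We consider social welfare maximization without money when $n$ agents, with von Neumann--Morgenstern utilities, must be matched to $n$ items. Valuations are normalized to be \emph{unit-range} (maximum $1$ and minimum $0$) or \emph{unit-sum} (nonnegative with sum $1$). Throughout, \emph{truthful} means truthful-in-expectation.

Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} proved that random priority obtains an $\Omega(n^{-1/2})$ fraction of the optimal welfare, and that no truthful mechanism and no ordinal mechanism does asymptotically better. By this measure, asking agents how strongly they prefer one item to another gains at most a constant factor. The same authors showed that it does gain something for $n=3$, and asked about other values of $n$.

Their impossibility result, however, uses profiles on which most of the optimal welfare is out of reach for a simple reason. A few agents value some items highly, and a large crowd would like to be treated as they are. Such profiles are hard for everybody, so they cannot tell us whether random priority wastes welfare that incentives would permit us to collect. To find out, one should compare with the \emph{second best}. There are three standard versions of this benchmark \cite{HR,DHY}:
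\begin{itemize}
\item the welfare of the best envy-free lottery for the profile at hand;
\item the expected welfare of the best truthful mechanism for a prior from which the agents are drawn independently;
\item the expected welfare of the best Bayesian incentive compatible mechanism for that prior.
\end{itemize}
The mechanism being evaluated does not know the prior. We call its worst-case ratios to these benchmarks its \emph{second-best ratios}. Our main result determines the optimal order of all three.

\begin{theorem}\label{thm:main}
For unit-range valuations, there is a truthful mechanism whose second-best ratios are $\Omega(n^{-3/7})$, and every truthful mechanism has second-best ratios $O(n^{-3/7})$. Every ordinal mechanism, truthful or not, has second-best ratios $O(n^{-1/2})$. For unit-sum valuations, every truthful mechanism has second-best ratios $O(n^{-1/2})$, which random priority attains.
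\end{theorem}

So for unit-range valuations cardinal reports are worth a polynomial factor, and random priority is not optimal. The new mechanism also keeps the $\Omega(n^{-1/2})$ guarantee against the optimal matching. For unit-sum valuations, the optimality of random priority survives even against these smaller benchmarks. The two normalizations, which give the same answer in \cite{FFZ}, therefore give different answers here.

In Section~\ref{sec:ext} we also find the optimal ratios when agents may stay unmatched, and when the prior is known. The table collects the results for truthful mechanisms.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \ unit-range\ \ & \ unit-sum\ \ \\ \hline
Against the optimal matching \cite{FFZ} & $\Theta(n^{-1/2})$ & $\Theta(n^{-1/2})$\\
Against the second best & $\Theta(n^{-3/7})$ & $\Theta(n^{-1/2})$\\
Against the second best, agents may stay unmatched\ \ & $\Theta(n^{-2/5})$ & $\Theta(n^{-1/3})$\\
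Against the Bayesian optimum, prior known & \ $\Theta(\log\log n/\log n)$\ \ & \ $\Theta(\log\log n/\log n)$
\end{tabular}
\end{center}

\noindent The last row cannot be approached by collecting a moderate amount of data. For unit-range valuations the ratio stays $O(n^{-3/7})$ with polynomially many samples from the prior, and stays at most $n^{-3/7+o(1)}$ with $2^{n^{o(1)}}$ samples.

\subsection{Discussion and related work}

The one-sided matching problem goes back to Hylland and Zeckhauser \cite{HZ}. Zhou \cite{Zhou} and Bogomolnaia and Moulin \cite{BM} showed that truthfulness and symmetry rule out ex-ante and ordinal efficiency, respectively. After \cite{FFZ} and the related bounds of Adamczyk, Sankowski and Zhang \cite{ASZ}, Christodoulou et al.\ \cite{CFFGZZ} extended the study of the $\sqrt n$ loss to equilibria of non-truthful mechanisms. Constant ratios are known under distributional restrictions, for instance in fair division with values that are i.i.d.\ across agents and items \cite{HPZ}; see \cite{CGH} for ordinal mechanisms in stochastic matching models. These welfare bounds are all relative to the unconstrained optimum.

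Comparing a prior-free mechanism with the optimal mechanism for an i.i.d.\ prior is the program of Hartline and Roughgarden \cite{HR}. The envy-free benchmark is due to Devanur, Hartline and Yan \cite{DHY}, who approximate it within constant factors for single-parameter agents with money. Without money, optimal mechanisms for a known prior have been studied by Miralles \cite{Mir}, Ashlagi and Shi \cite{AS} and Tokarski \cite{Tok}, mostly for few goods or a continuum of agents. Azevedo and Budish \cite{AB} show that envy-free mechanisms are approximately truthful when the type space is fixed and the market grows. Our hard instances lie in the opposite regime, where almost no valuation is seen twice.

The closest work on the mechanism side is that of Abebe, Cole, Gkatzelis and Hartline \cite{ACGH}. They separate cardinal from ordinal mechanisms for a different objective, the fraction of its Nash bargaining utility that each agent receives. We know of no earlier asymptotic separation for social welfare in the model of \cite{FFZ}. Our mechanism is truthful for the same reason as theirs. It uses the partial allocation rule of Cole, Gkatzelis and Goel \cite{CGG}, and it follows \cite{ACGH} in running that rule on half of the agents and padding with the uniform lottery. What we add is \emph{rationing}: part of every item is available only in portions of size at most $n^{-5/7}$. The analysis shows that an envy-free lottery can hand out large portions of only a few expensive items, while its small portions are affordable in the rationed market.

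Our main impossibility proof combines the imitation argument of \cite{FFZ} with the polynomial set systems of Nisan and Wigderson \cite{NW}. Hiding a prior inside a large family of nearly disjoint sets is a familiar device from revenue maximization \cite{DHN}.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ agents and a set $M$ of $n$ items. Let $V\subset[0,1]^M$ be the set of unit-range or of unit-sum valuations. Ties are allowed; see Section~\ref{sec:strict}. For $x\ge 0$ and $A\subseteq M$ we write $x(A)=\sum_{j\in A}x_j$ and $|x|=x(M)$. We write $e_j$ for a unit vector, $\one_A$ for an indicator vector and $\nu_A=\one_A/|A|$ for the uniform lottery on $A$, with $\one=\one_M$ and $\nu=\nu_M$. Inequalities between vectors hold coordinatewise. We set $r=\lfloor n/2\rfloor\ge n/3$.

By the Birkhoff--von Neumann theorem, a lottery over matchings can be identified with a doubly stochastic matrix, which we call an \emph{allocation}. A \emph{mechanism} $J$ maps each profile $\uu\in V^n$ to an allocation with rows $J_i(\uu)$. Its welfare is $\SW(J,\uu)=\sum_i u_i\cdot J_i(\uu)$. It is \emph{truthful} if $u_i\cdot J_i(\uu)\ge u_i\cdot J_i(v',\uu_{-i})$ for all $i,\uu$ and $v'\in V$. It is \emph{ordinal} if it depends only on the weak orders induced by the reports. An allocation with rows $x_i$ is \emph{envy-free} if $u_i\cdot x_i\ge u_i\cdot x_k$ for all $i,k$. Let $\wef(\uu)$ be the largest welfare of an envy-free allocation.

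A \emph{prior} is a finitely supported distribution $F$ on $V$, from which the agents are drawn independently. Let $\SW(J,F)$ be the expected welfare of $J$. The mechanism is \emph{Bayesian incentive compatible} (BIC) for $F$ if the inequality defining truthfulness holds in expectation over $\uu_{-i}$, for every $u_i$ in the support. Let $\wtr(F)\le\wbic(F)$ be the suprema of $\SW(J,F)$ over truthful and over BIC mechanisms. The \emph{second-best ratios} of $J$ are
\[
\inf_{\uu}\frac{\SW(J,\uu)}{\wef(\uu)},\qquad \inf_F\frac{\SW(J,F)}{\wtr(F)},\qquad \inf_F\frac{\SW(J,F)}{\wbic(F)} .
\]
Each is at least the approximation ratio of $J$ against the optimal matching. Call $F$ \emph{$b$-rich} if $\wtr(F)\ge b$ and $\EE[\wef(\uu)]\ge b$. If $F$ is $b$-rich and $\SW(J,F)\le a$, then all three ratios are at most $a/b$. All our upper bounds on second-best ratios have this form. In proofs of upper bounds, $n$ is assumed to be sufficiently large.

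One notion covers all three benchmarks. A \emph{menu} is a finitely supported distribution on pairs $(v,x)$ of a valuation and a lottery, such that $\EE[x]=\nu$ and $v\cdot x\ge v\cdot x'$ for all pairs $(v,x),(v',x')$ in its support. Its \emph{value} is $n\,\EE[v\cdot x]$.

\begin{lemma}\label{lem:menu}
In an envy-free allocation, the valuation and lottery of a uniformly random agent form a menu whose value is the welfare. If $J$ is BIC for $F$ and $x(v)=\frac1n\sum_i\EE[J_i(v,\uu_{-i})]$, then $(v,x(v))$ with $v\sim F$ is a menu of value $\SW(J,F)$.
\end{lemma}

\begin{proof}
The columns of an allocation sum to one, so $\EE[x]=\nu$ in both cases. The inequalities are the no-envy conditions in the first case, and the averages over $i$ of the incentive conditions in the second. \qed
\end{proof}

The next lemma is our tool for showing that a prior is rich. Fix a set $Z$ of at least $n/2$ items, and consider valuations that are constant on $Z$. For such a valuation $v$, let $\hat v$ be $v$ with that constant subtracted from every coordinate. A \emph{bundle} is a vector $y\ge0$ that vanishes on $Z$ and has $|y|\le2$.

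\begin{lemma}\label{lem:rich}
\begin{enumerate}
\item[(a)] If bundles $y_1,\dots,y_n$ satisfy $\sum_i y_i\le4\cdot\one$ and $\hat u_i\cdot y_i\ge\hat u_i\cdot y_k$ for all $i,k$, then $\wef(\uu)\ge\frac14\sum_i u_i\cdot y_i$.
\item[(b)] Suppose each $v$ in the support of $F$ has a bundle $y(v)$ with entries at most $1/(9\ln n)$. Suppose that $n\,\EE[y(v)]\le\one$, and that $\hat v\cdot y(v)\ge\hat v\cdot y(v')$ for all $v,v'$ in the support. Then $F$ is $\frac n{24}\EE[v\cdot y(v)]$-rich.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give agent $i$ the vector $y_i/4$ and an equal share of what remains of the items outside $Z$. This has mass at most $1/2+1/2$. Complete it to a lottery with a multiple of $\nu_Z$. The missing masses add up to $|Z|$, so we obtain an allocation. Agent $i$'s utility for its own row minus its utility for row $k$ is $\hat u_i\cdot(y_i-y_k)/4\ge0$.

(b) By the Chernoff bound, each coordinate of $\sum_{k\ne i}y(u_k)$ exceeds $2$ with probability at most $n^{-3}$. So with probability at least $1/2$, independently of $u_i$, we have $\sum_{k\ne i}y(u_k)\le2\cdot\one$. On this event part (a) applies. Hence $\EE[\wef(\uu)]\ge\frac n8\EE[v\cdot y(v)]$.

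For a truthful mechanism, process agents $1,\dots,r$ in order. As long as the bundles chosen so far sum to at most $2\cdot\one$, the current agent receives a favorite among the lotteries $y(v)/4+(1-|y(v)|/4)\nu_Z$. A report $v$ in the support receives the lottery for $y(v)$, which is a favorite. Once the sum is too large, the current agent receives $\nu_Z$. This uses at most one unit of each item, and the other $n-r$ agents share the remainder equally. Nobody influences its own options, so the mechanism is truthful. Its expected welfare is at least $\frac r8\EE[v\cdot y(v)]$. \qed
\end{proof}

Finally, we describe how to hide a prior. Let $s$ be a power of $3$ and $1\le D<s$. A \emph{plane} $Q$ is a set of $s^2$ items identified with $\mathbb F_s^2$. For a polynomial $f$ over $\mathbb F_s$ of degree at most $D$, let $Q_f\subset Q$ be its graph. Each graph has $s$ points, and distinct graphs share at most $D$ points. Group the polynomials into $s^D$ \emph{classes}, where members of a class differ by a constant. The graphs in a class partition the plane. A \emph{coloring} $\chi$ gives each class a color in $\{1,2,3\}$, using each color equally often.

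Our hard priors first draw a \emph{role} $\rho\in\{1,2,3\}$ with probability $\pi_\rho$, and then a polynomial $f$. The valuation is determined by $\rho$, $f$ and possibly an independent random index. In the \emph{null prior} $F_0$, the polynomial is uniform. In the \emph{planted prior} $F_\chi$, it is uniform among the polynomials of color $\rho$. Under both, conditionally on the role, every point of a plane lies on the graph of $f$ with probability $1/s$.

\begin{lemma}\label{lem:hide}
If $s^D\ge2nK^2$, then for every $\varphi:V^K\to[0,n]$ there is a coloring $\chi$ such that the mean of $\varphi$ on $K$ independent draws from $F_\chi$ exceeds its mean on $K$ independent draws from $F_0$ by at most $1$.
\end{lemma}

\begin{proof}
Choose $\chi$ uniformly at random and condition on the roles. In either experiment, two of the $K$ draws share a class with probability at most $\binom K2\cdot3/s^D\le1/n$. Both experiments are invariant under permutations of the classes. So, given that no class is repeated, the tuple of classes is uniform among tuples of distinct classes in both. The constant terms are independent and uniform in both. The total variation distance is thus at most $1/n$, and the claim follows by averaging over $\chi$. \qed
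\end{proof}

\section{Unit-range valuation functions}\label{sec:range}

In this section valuations are unit-range. We first give the mechanism and its guarantee, and then the upper bounds for ordinal and for truthful mechanisms.

Let $o(v)=v\cdot\nu$ be the utility of the uniform lottery. Let $\bar v=v-o(v)\one$ be the vector of \emph{surpluses}, and let $\bar v^+$ be its positive part. Set $\tau=n^{-5/7}$. A \emph{plan} for a set $T$ of agents distributes two copies of every item, the second of which is rationed. It consists of vectors $y_k,z_k\ge0$ for $k\in T$ such that
\[
\sum_{k\in T}y_k\le\one,\qquad \sum_{k\in T}z_k\le\one,\qquad |y_k|\le1,\qquad |z_k|\le1,\qquad z_k\le\tau\one,
\]
and such that the \emph{gains} $G_k=\bar u_k\cdot(y_k+z_k)$ are nonnegative. Let $\Phi(T)$ be the maximum of $\prod_{k\in T}G_k$ over plans, with $\Phi(\emptyset)=1$. Every agent has positive surplus for its top item, so $\Phi(T)>0$. For an additional agent with valuation $v$, put
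\[
g(v\mid T)=\Phi(T+v)/\Phi(T).
\]

\begin{mech}[Rationed allocation, RA]
Choose a uniformly random set $S$ of $r$ agents and an optimal plan for $S$. For $i\in S$ let
\[
b_i=\frac{\prod_{k\in S-i}G_k}{\Phi(S-i)}\cdot\frac{y_i+z_i}4,
\]
and give agent $i$ the lottery $b_i+(1-|b_i|)\nu$. The agents outside $S$ share the remainder equally.
\end{mech}

\begin{lemma}\label{lem:truthful}
RA outputs an allocation and is truthful. Given $S$, agent $i\in S$ has utility $o(u_i)+\frac14g(u_i\mid S-i)$.
\end{lemma}

\begin{proof}
A plan for $S$ restricts to a plan for $S-i$, so the first factor in $b_i$ is at most $1$. Hence $|b_i|\le1/2$, and the agents of $S$ use at most $1/2+r/n\le1$ of each item.

Reports outside $S$ are ignored. Whatever agent $i\in S$ reports, its true utility is
\[
o(u_i)+\frac{\bar u_i\cdot(y_i+z_i)\prod_{k\in S-i}G_k}{4\,\Phi(S-i)} .
\]
The denominator does not depend on the report. The numerator is either negative or the objective value of a plan for the true valuation. It is therefore at most $\Phi(S)$, with equality under truthful reporting. \qed
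\end{proof}

To analyze RA, we fix an optimal plan for each list $T$ of valuations. We may assume that in it no agent holds an item for which its surplus is nonpositive. Define \emph{rescaled surpluses} and \emph{prices} by
\[
a_k=\bar u_k^+/G_k,\qquad p_j=\sum_{k\in T}a_{kj}y_{kj},\qquad q_j=\sum_{k\in T}a_{kj}z_{kj}.
\]
Since $a_k\cdot(y_k+z_k)=1$, we have $|p|+|q|=|T|$. The next lemma says that a newcomer obtains a constant fraction of anything it could afford at these prices.

\begin{lemma}\label{lem:prices}
Let $v$ be a valuation and $g=g(v\mid T)$.
\begin{enumerate}
\item[(i)] $\bar v_j^+\le4(1+p_j)g$ for every item $j$.
\item[(ii)] $\bar v^+\cdot b\le2g$ whenever $0\le b\le\tau\one$, $|b|\le1$ and $q\cdot b\le1/2$.
\item[(iii)] $G_k\ge g(u_k\mid T-k)$ for every $k\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b\ge0$, with $|b|\le1$, be supported on items with $\bar v_j>0$. Give $b$ to the newcomer from the first copy, and multiply every $y_{kj}$ by $1-b_j$. This is a plan. It multiplies $G_k$ by $1-\lambda_k$, where $\lambda_k=\sum_ja_{kj}y_{kj}b_j\in[0,1]$. Since $\prod_k(1-\lambda_k)\ge1-\sum_k\lambda_k=1-p\cdot b$, we get $g\ge(1-p\cdot b)\,\bar v^+\cdot b$. Taking $b=e_j/(2+2p_j)$ proves (i).

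For (ii), discard the items of nonpositive surplus from $b$ and apply the same argument to the rationed copy. For (iii), note that $\Phi(T)=G_k\prod_{l\ne k}G_l\le G_k\,\Phi(T-k)$. \qed
\end{proof}

Now let $\mathcal X$ be a finite set of lotteries, which will be the lotteries of a menu. Put
\[
m_j=\max_{x\in\mathcal X}x_j,\qquad \ell_k=\max_{x\in\mathcal X}a_k\cdot x,\qquad \Lambda=\sum_{k\in T}\ell_k .
\]
Thus $\Lambda$ measures how attractive $\mathcal X$ is to the agents of $T$, relative to their gains in the plan.

\begin{lemma}\label{lem:key}
We have $\sum_jp_j^2m_j\le\Lambda$. Moreover, let $\alpha,\lambda\ge1$ satisfy $\tau\Lambda\le\lambda\alpha$, and let $A=\{j:p_j>\alpha,\ m_j>\alpha\tau\}$. Then $|A|\le\Lambda/(\alpha^3\tau)$, and for every valuation $v$ and every $x\in\mathcal X$,
\[
v\cdot x\le o(v)+(8+4\lambda)\,\alpha\,g(v\mid T)+x(A).
\]
\end{lemma}

\begin{proof}
Since $\sum_ky_{kj}\le1$, the Cauchy--Schwarz inequality gives $p_j^2\le\sum_ka_{kj}^2y_{kj}$. Also $a_{kj}m_j\le\ell_k$. Hence
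\[
\sum_jp_j^2m_j\le\sum_k\ell_k\sum_ja_{kj}y_{kj}\le\Lambda,
\]
which implies the bound on $|A|$. Rationing gives $q_j\le\tau\sum_ka_{kj}$, so $q\cdot x\le\tau\Lambda\le\lambda\alpha$.

Write $g=g(v\mid T)$. We have $v\cdot x\le o(v)+\bar v^+\cdot x$, and we split the last sum into three parts. Items with $p_j\le\alpha$ contribute at most $8\alpha g$ by Lemma~\ref{lem:prices}(i). The restriction of $x/(2\lambda\alpha)$ to the items with $m_j\le\alpha\tau$ satisfies the hypotheses of Lemma~\ref{lem:prices}(ii), so these items contribute at most $4\lambda\alpha g$. The remaining items lie in $A$ and contribute at most $x(A)$. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
For unit-range valuations, the second-best ratios of RA are $\Omega(n^{-3/7})$. Its approximation ratio against the optimal matching is $\Omega(n^{-1/2})$.
\end{lemma}

\begin{proof}
Take the menu that Lemma~\ref{lem:menu} associates with an envy-free allocation or a BIC mechanism. Let $B$ be its value and $\mathcal X$ its set of lotteries. List the agents of $S$ in random order, together with their lotteries in the menu, as $(u_1,x_1),\dots,(u_r,x_r)$. These pairs are sampled without replacement in the envy-free case, and independently in the Bayesian case.

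In both cases, the conditional law of one pair given any of the others is pointwise at most twice its marginal law, because $r\le n/2$. Write $(v,x)$ for the last pair and $T$ for the list of the others. We use two consequences.
\begin{enumerate}
\item[(A)] If a vector $c\ge0$ is determined by the pairs other than $(u_k,x_k)$, then $\EE[c\cdot x_k]\le\frac2n\EE|c|$.
\item[(B)] If $\psi\ge0$ is determined by $T$, then $\EE[\psi\mid v,x]\le2\,\EE[\psi]$.
\end{enumerate}
Let $g=g(v\mid T)$ and $\omega=n\,\EE[o(v)+g]$. Since $o(v)\ge1/n$, we have $\omega\ge1$. By Lemma~\ref{lem:truthful}, the expected welfare of RA is at least $\omega/12$. Put $\alpha=n^{3/7}$. We will show that $B\le304\,\alpha\omega$.

\medskip\noindent\emph{Step 1: large $\omega$.} Let $\beta\ge1$. The set $H=\{j:p_j>\beta\}$ has at most $n/(2\beta)$ elements. By Lemma~\ref{lem:prices}(i), $v\cdot x\le o(v)+8\beta g+x(H)$. So (A) gives
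\begin{equation}\label{eq:first}
B\le8\beta\omega+n/\beta .
\end{equation}
This argument does not use the no-envy inequalities, so it also applies to the optimal matching. With $\beta=\sqrt n$ it proves the second claim of the lemma. With $\beta=\alpha$ it gives $B\le9\alpha\omega$ whenever $\omega\ge n^{1/7}$. From now on assume $\omega<n^{1/7}$.

\medskip\noindent\emph{Step 2: $\EE[\Lambda]\le6n\omega$.} Fix $k\in T$, and let $p'$ be the first price vector for the list $T-k$. Parts (i) and (iii) of Lemma~\ref{lem:prices} give $a_{kj}\le4(1+p'_j)$. Since $|p'|\le|T|-1$ and $|T|\le n/2$, it follows that $a_{kj}\le2n$ for all $j$. By (A), it also follows that $\EE[a_k\cdot x_k]\le8$. We claim that
\begin{equation}\label{eq:level}
\ell_k\le a_k\cdot x_k+4n\,o(u_k).
\end{equation}
If $o(u_k)\ge1/2$, this holds because $\ell_k\le2n$. Otherwise the top item of agent $k$ has surplus more than $1/2$, so $1/G_k\le4n$. For every $x'\in\mathcal X$, the menu inequality gives
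\[
\bar u_k^+\cdot x'\le u_k\cdot x'\le u_k\cdot x_k\le o(u_k)+\bar u_k^+\cdot x_k .
\]
Dividing by $G_k$ proves \eqref{eq:level}. Summing over $k$, we get $\EE[\Lambda]\le\frac n2(8+4\omega)\le6n\omega$.

\medskip\noindent\emph{Step 3: small $\omega$.} Let $\mathcal E$ be the event $\Lambda\le24n\omega$, which is determined by $T$. By Step 2, (B) and Markov's inequality, $\Pr[\mathcal E\mid v,x]\ge1/2$. On $\mathcal E$ we have $\tau\Lambda\le24n^{2/7}\omega\le24\alpha$. So Lemma~\ref{lem:key} applies with $\lambda=24$, and
\[
|A|\le24n\omega/n^{4/7}=24\alpha\omega .
\]
Applying (A) to the vector that equals $\one_A$ on $\mathcal E$ and $0$ otherwise, we conclude that
\[
B/2\le n\,\EE[\,v\cdot x\,;\,\mathcal E\,]\le104\,\alpha\omega+48\,\alpha\omega .
\]
This completes the proof. \qed
\end{proof}

We turn to the upper bounds. In the hard instances, $*$ denotes a distinguished item, and $Z$ is the set of all items not otherwise named.

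\begin{lemma}\label{lem:ordinal}
For unit-range valuations, every ordinal mechanism has second-best ratios $O(n^{-1/2})$, even if it is not truthful and knows the prior.
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$ and let $Q$ be a set of $k$ items other than $*$. The prior draws $v^1=e_*+\frac12\one_Q$ with probability $k/n$, and $v^2=e_*+\frac1{2n}\one_Q$ otherwise. These valuations induce the same order. An ordinal mechanism therefore outputs one fixed allocation, and its expected welfare is
\[
\sum_j\EE[v_j]\le1+k\Big(\frac k{2n}+\frac1{2n}\Big)\le2 .
\]
Let $y(v^1)=\nu_Q$ and $y(v^2)=e_*/n$. Then $v^1$ values these bundles at $1/2$ and $1/n$, while $v^2$ values them at $1/(2n)$ and $1/n$. So each prefers its own, and the prior is $k/48$-rich by Lemma~\ref{lem:rich}(b). \qed
\end{proof}

The last lemma matches the guarantee of RA. We allow the mechanism to see $K-n$ further independent draws from the prior, provided that it is truthful for every value of these draws. Theorem~\ref{thm:main} needs only the case $K=n$.

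\begin{lemma}\label{lem:upper}
Let $n\le K\le2^{n^{1/8}}$. For unit-range valuations and every truthful mechanism $J$ that sees $K-n$ samples, there is an $\Omega(n^{4/7}\log n/\log K)$-rich prior on which $J$ has expected welfare $O(n^{1/7})$.
\end{lemma}

\begin{proof}
Let $t$ be the largest power of $3$ with $2t^7\le n$, so that $n=\Theta(t^7)$, and let $s=t^2$. Let $D$ be the least integer with $s^D\ge2nK^2$. Then $D=O(\log K/\log n)=o(t)$. Take the item $*$, two planes $Q$ and $R$, and a set $P$ of $t^4$ items, all disjoint. Put $\delta=t^{-4}$ and $\epsilon=\delta/s=t^{-6}$. The roles are
\begin{align*}
v^1_f&=\one_{Q_f}, & n\pi_1&=t^4,\\
v^2_f&=e_*+\delta(\one_{Q_f}+\one_{R_f}), & n\pi_2&=t^5,\\
v^3_f&=(1-\epsilon)v^2_f+\epsilon\one_{M\setminus P}, & n\pi_3&=n-t^4-t^5\ge t^7 .
\end{align*}
Almost all of the second-best welfare comes from role 1. A designer who knows the coloring can keep the other roles away from $Q$ in two ways. It can divert role 2 to $R$, and it can deter role 3 by mixing in items of $P$.

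\medskip\noindent\emph{The null prior.} Averaging $J$ over samples from $F_0$ gives a truthful mechanism. Let $x^\rho_f$ be the lottery of $v^\rho_f$ in its menu for $F_0$ (Lemma~\ref{lem:menu}). With expectations over uniform $f$, we have $\sum_\rho n\pi_\rho\EE[x^\rho_f]=\one$. Therefore
\[
\sum_{\rho=2,3}n\pi_\rho\,\EE[v^2_f\cdot x^\rho_f]\le1+\delta(|Q|+|R|)=3,\qquad \EE[x^2_f(P)]\le\frac{|P|}{n\pi_2}=\frac1t .
\]
In particular, roles 2 and 3 contribute at most $3+\epsilon n=O(t)$ to the welfare. Since $v^3_f$ does not prefer $x^2_f$ to $x^3_f$,
\[
(1-\epsilon)\,\EE[v^2_f\cdot x^2_f]+\epsilon-\frac\epsilon t\ \le\ \EE[v^3_f\cdot x^2_f]\ \le\ \EE[v^3_f\cdot x^3_f]\ \le\ (1-\epsilon)\frac3{t^7}+\epsilon .
\]
Thus $\EE[v^2_f\cdot x^2_f]\le5t^{-7}$. Since $v^2_f$ does not prefer $x^1_f$ to $x^2_f$, and $v^2_f\ge\delta v^1_f$, we get $\EE[v^1_f\cdot x^1_f]\le5t^{-3}$. So role 1 contributes at most $5t$, and the total welfare is $O(t)$. By Lemma~\ref{lem:hide}, the welfare of $J$ is $O(t)$ on some planted prior $F_\chi$ as well.

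\medskip\noindent\emph{The planted priors.} For any coloring, give the three roles the bundles
\[
y^1_f=\frac{\one_{Q_f}}{2Ds}+\nu_P,\qquad y^2_f=\frac{\one_{R_f}}{s^2},\qquad y^3_f=\frac{2D\,\one_{R_f}}{s^3}.
\]
Here $\hat v^1_f=v^1_f$, $\hat v^2_f=v^2_f$ and $\hat v^3_f=(1-\epsilon)v^2_f-\epsilon\one_P$. Different valuations in the support of $F_\chi$ have different polynomials, whose graphs share at most $D$ points. The following table gives the value of each valuation for its own bundle, and upper bounds on its value for any other bundle.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
 & \ own bundle\ \ & \ other, role 1\ \ & \ other, role 2\ \ & \ other, role 3\ \ \\ \hline
$\hat v^1_f$ & $1/(2D)$ & $1/(2s)$ & $0$ & $0$\\
$\hat v^2_f/\delta$ & $1/s$ & $1/(2s)$ & $D/s^2$ & $2D^2/s^3$\\
$\hat v^3_f/((1-\epsilon)\delta)$\ \ & $2D/s^2$ & $1/(2s)-1/s$ & $D/s^2$ & $2D^2/s^3$
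\end{tabular}
\end{center}
As $2D<s$, every valuation strictly prefers its own bundle. The expected total demand $n\,\EE[y_j]$ is $1/(2D)$ on $Q$ and $1$ on $P$. On $R$ it is at most $t^5/s^3+2Dn/s^4=O(D/t)\le1$. All entries are at most $1/s$. By Lemma~\ref{lem:rich}(b), $F_\chi$ is $t^4/(48D)$-rich. \qed
\end{proof}

\section{Unit-sum valuation functions}\label{sec:sum}

For unit-sum valuations, random priority obtains an $\Omega(n^{-1/2})$ fraction of the welfare of the optimal matching on every profile \cite[Theorem 1 and Section 5.1]{FFZ}. Its second-best ratios are at least as large. The following lemma therefore completes the proof of Theorem~\ref{thm:main}. It exploits the fact that a nearly indifferent agent can strongly dislike one item while adding almost nothing to the welfare.

\begin{lemma}\label{lem:sum}
For unit-sum valuations, every truthful mechanism has second-best ratios $O(n^{-1/2})$.
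\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt n/2\rfloor$. Take disjoint sets $Q$ and $P$ of $k$ and $k^2$ items, and partition $P$ into blocks $P_j$ of size $k$, indexed by $j\in Q$. The prior draws each $e_j$ with $j\in Q$ with probability $1/n$. With the remaining probability $\pi=1-k/n\ge1/2$, it picks $b\in P$ uniformly and draws
\[
c_{j,b}=\frac{\one+e_j/k-e_b}{n-1+1/k},\qquad\text{where } b\in P_j .
\]
We call the latter agents the \emph{crowd}. An agent with valuation $c_{j,b}$ ranks lotteries by $x_j/k-x_b$. The crowd contributes at most $4$ to the welfare of any allocation.

\medskip\noindent\emph{Every such prior is $\Omega(k)$-rich.} The bundle $e_j+\nu_{P_j}$ is worth exactly $0$ to every $\hat c_{j',b}$ in the support. If $d_j\ge1$ agents have valuation $e_j$, give each of them a $1/d_j$ fraction of this bundle, and give the crowd the zero bundle. By Lemma~\ref{lem:rich}(a), $\wef(\uu)\ge\frac14|\{j:d_j\ge1\}|$, and the mean of this is $\Omega(k)$.

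For a truthful mechanism, let agents $1,\dots,r$ in turn choose among $\nu_Z$ and those lotteries $(e_j+\nu_{P_j})/2$ that have not been taken yet. Break ties in favor of $\nu_Z$, and let the other agents share the remainder. The crowd always chooses $\nu_Z$. So the expected welfare is at least $\frac k2(1-(1-1/n)^r)=\Omega(k)$.

\medskip\noindent\emph{A truthful $J$ has welfare $O(1)$ on one of these priors.} Choose the partition uniformly at random. Fix an agent $i$ and condition on $\uu_{-i}$. Let $x^j=J_i(e_j,\uu_{-i})$ and $\mu_{ij}=x^j_j$. Call $b\in P$ \emph{fresh} if no other agent has a valuation of the form $c_{j,b}$. Let $Y$ be the set of fresh items and $h_{ij}=|Y\cap P_j|$. The number $h_{ij}$ is determined by $\uu_{-i}$, and $\sum_jh_{ij}=|Y|$. All partitions consistent with $\uu_{-i}$ are equally likely. So, for fresh $b$,
\[
\Pr[u_i=c_{j,b}\mid\uu_{-i}]=\frac\pi{k^2}\cdot\frac{h_{ij}}{|Y|}.
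\]
Define $\Gamma_i=J_i(\uu)_j/k-J_i(\uu)_b$ if $u_i=c_{j,b}$ with $b$ fresh, and $\Gamma_i=0$ otherwise. In the first case, truthfulness gives $\Gamma_i\ge\mu_{ij}/k-x^j_b$. Since $x^j(Y)\le1$,
\[
\EE[\Gamma_i\mid\uu_{-i}]\ge\frac\pi{k^2}\Big(\frac1k\sum_jh_{ij}\mu_{ij}-1\Big),
\]
and this holds trivially if $Y$ is empty. On the other hand, $\sum_i\Gamma_i\le|Q|/k=1$ on every profile. Hence
\begin{equation}\label{eq:fresh}
\sum_{i,j}\EE[h_{ij}\mu_{ij}]\le k\,(n+k^2/\pi)\le2kn .
\end{equation}
Given the partition, each item of $P$ is fresh with probability $(1-\pi/k^2)^{n-1}\ge\gamma$, for an absolute constant $\gamma>0$. These events are pairwise negatively correlated, so the variance of $h_{ij}$ is at most its mean. Chebyshev's inequality gives $\Pr[h_{ij}<\gamma k/2]\le4/(\gamma k)$. By \eqref{eq:fresh}, the expected welfare of the agents outside the crowd is
\[
\frac1n\sum_{i,j}\EE[\mu_{ij}]\le\frac1n\cdot\frac2{\gamma k}\cdot2kn+k\cdot\frac4{\gamma k}=\frac8\gamma .
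\]
So for some partition the expected welfare of $J$ is at most $4+8/\gamma$. \qed
\end{proof}

\section{Extensions and special cases}\label{sec:ext}

\subsection{Strict preferences}\label{sec:strict}

The unit-range part of Theorem~\ref{thm:main} does not depend on ties. The proof of Lemma~\ref{lem:lower} applies unchanged if only injective valuations are allowed. For the upper bounds, fix an injective vector $w$, and replace each valuation $v$ in the hard priors by the unit-range normalization of $v+\eta w$.

In Lemmas~\ref{lem:ordinal} and~\ref{lem:upper}, every valuation strictly prefers its own bundle. For small $\eta>0$, the allocations built in Lemma~\ref{lem:rich} are thus still envy-free, and the agents in its mechanism make the same choices. The two valuations of Lemma~\ref{lem:ordinal} still induce the same order. All the welfare and incentive estimates change by amounts that tend to $0$ with $\eta$, uniformly in the mechanism.

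\subsection{Allowing unmatched agents}

Suppose now that an agent may stay unmatched, with utility $0$. Mechanisms and benchmarks then range over doubly substochastic matrices, and menus satisfy $|x|\le1$ and $\EE[x]\le\nu$. Leaving an agent unmatched is a deterrent in unlimited supply, and this changes both exponents.

\begin{theorem}\label{thm:partial}
If agents may stay unmatched, the optimal second-best ratios of truthful mechanisms are $\Theta(n^{-2/5})$ for unit-range valuations and $\Theta(n^{-1/3})$ for unit-sum valuations.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Run RA with $\tau=n^{-3/5}$ and with $o(v)$ replaced by $0$. Give agent $i\in S$ only $b_i$, and give the other agents nothing. The proofs of Lemmas~\ref{lem:truthful}--\ref{lem:key} still apply. We use the notation of Lemma~\ref{lem:lower}.

Summing Lemma~\ref{lem:prices}(i) over the items gives $1\le|v|\le6ng$, so $\omega\ge1/6$. The menu inequalities now give $\ell_k=a_k\cdot x_k$, so Step 2 yields $\EE[\Lambda]\le4n$. Hence the event $\mathcal E=\{\Lambda\le16n\}$ satisfies $\Pr[\mathcal E\mid v,x]\ge1/2$.

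For unit-range valuations, let $\alpha=n^{2/5}$. On $\mathcal E$, Lemma~\ref{lem:key} applies with $\lambda=16$ and gives $|A|\le16\alpha$. Thus $B/2\le72\alpha\omega+32\alpha=O(\alpha\omega)$.

For unit-sum valuations, let $\alpha=n^{1/3}$. Items with $x_j\le\alpha g$ contribute at most $\alpha g$ to $v\cdot x$, because $|v|=1$. Items with $p_j\le\alpha$ contribute at most $8\alpha g$. Every other item has $g<m_j/\alpha$ and $p_j>\alpha$, so
\[
v_j\le8p_jg\le c_j:=8p_j^2m_j/\alpha^2 .
\]
On $\mathcal E$, Lemma~\ref{lem:key} gives $|c|\le8\Lambda/\alpha^2\le128\alpha$. By (A), $B/2\le9\alpha\omega+256\alpha=O(\alpha\omega)$.

\medskip\noindent\emph{Upper bounds.} We follow the proof of Lemma~\ref{lem:upper} with $K=n$, so that $D=O(1)$. Below, $\theta>0$ is a sufficiently small constant.

For unit-range valuations, let $s$ be the largest power of $3$ with $3s^5\le n$, and let $\delta=s^{-3}$. Take the item $*$ and planes $Q,R^1,\dots,R^s$. With a uniformly random index $h\in\{1,\dots,s\}$, the roles are
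\[
v^1=\one_{Q_f},\qquad v^2=v^3+\delta\one_{Q_f},\qquad v^3=e_*+\delta\one_{R^h_f},
\]
where $n\pi_1=s^2$, $n\pi_2=s^4$ and $n\pi_3\ge s^5$. In the menu of a truthful mechanism for the null prior, roles 2 and 3 contribute at most $3$ to the welfare, and $\EE[v^3\cdot x^3]\le2s^{-5}$. The menu inequalities give
\[
\delta\,\EE[v^1\cdot x^1]\le\EE[v^2\cdot x^2]\le\EE[v^3\cdot x^3]+\delta\,\EE[x^2(Q)]\le3s^{-5}.
\]
So role 1 contributes at most $3$, and by Lemma~\ref{lem:hide} the welfare is $O(1)$ on some planted prior. For that prior use the bundles
\[
y^1=\theta\,\one_{Q_f}/s,\qquad y^2=\theta D\,\one_{R^h_f}/s^2,\qquad y^3=\theta D^2\,\one_{R^h_f}/s^3 .
\]
The three roles value their own bundles at $\theta$, $\theta\delta D/s$ and $\theta\delta D^2/s^2$. Distinct graphs share at most $D$ points, so no other bundle is worth more to them. The expected total demand for each item is $O(\theta D^2)\le1$. By Lemma~\ref{lem:rich}(b) the prior is $\Omega(s^2)$-rich, and $s^2=\Theta(n^{2/5})$.

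For unit-sum valuations, let $s$ be the largest power of $3$ with $2s^3\le n$. Take the item $*$, one plane $Q$ and the two roles
\[
v^1=\one_{Q_f}/s,\qquad v^2=(1-1/s)e_*+\one_{Q_f}/s^2,
\]
where $n\pi_1=s^2$, $n\pi_2\ge s^3$ and $\pi_3=0$. On the null prior, role 2 contributes at most $2$. Hence $\EE[v^1\cdot x^1]\le s\,\EE[v^2\cdot x^2]\le2s^{-2}$, and role 1 also contributes at most $2$. Again the welfare is $O(1)$ on some planted prior. Use the bundles $y^1=\theta\,\one_{Q_f}/s$ and $y^2=\theta D\,\one_{Q_f}/s^2$. They are worth $\theta/s$ and $\theta D/s^3$ to their owners, and no other bundle is worth more. The expected total demand for each item is $O(\theta D)\le1$. So the prior is $\Omega(s)$-rich, and $s=\Theta(n^{1/3})$. \qed
\end{proof}

\subsection{Known priors}

We return to perfect matchings. If the prior is known, dominant strategies cost very little compared with the bounds above. By Lemma~\ref{lem:ordinal}, cardinal reports are essential for this in the unit-range case.

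\begin{theorem}\label{thm:known}
For both normalizations, $\inf_F\wtr(F)/\wbic(F)=\Theta(\log\log n/\log n)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take the menu $(v,x(v))$ of any BIC mechanism, and let $B$ be its value. Let $L=O(\log n/\log\log n)$ be the least positive integer with $(e/L)^L\le1/(2n)$, and put $\theta=1/(2L+2)$. Process agents $1,\dots,r$ in order. As long as the lotteries selected so far sum to at most $L\one$, the current agent selects a favorite lottery $x$ of the menu and receives $\theta x+(1-\theta)\nu$. A report $v$ in the support selects $x(v)$. Once the sum is too large, the current agent receives $\nu$.

These agents use at most $\theta(L+1)+1/2=1$ of each item, and the others share the remainder. The mechanism is truthful. By the Chernoff bound and a union bound, each of the first $r$ agents gets to select with probability at least $1/2$, independently of its valuation. So the expected welfare is at least $\theta B/6$.

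\medskip\noindent\emph{Upper bound.} Let $k=\lfloor\sqrt n\rfloor$ and $\delta=n^{-2/3}$. Take the item $*$ and disjoint sets $Q$ and $R$ of $k$ and $\lfloor n/4\rfloor$ other items. The prior draws each $e_j$ with $j\in Q$ with probability $1/n$. With the remaining probability $\pi=1-k/n$, it draws $c_{j,h}=e_*+\delta(e_j+e_h)$ for uniform $(j,h)\in Q\times R$. We say that such an agent \emph{names} $h$. In the unit-sum case we divide $c_{j,h}$ by $1+2\delta$, which affects neither the incentives nor the estimates.

First we show that $\wbic(F)=\Omega(k)$, by equalizing acceptance probabilities as in \cite{Ala}. Agents $1,\dots,r$ move in order. A report $e_j$ requests $j$, a report $c_{j,h}$ requests $h$, and other reports request nothing. If the requested item is free, it is granted with probability $1/(4\xi)$, where $\xi$ is the prior probability that it is free at this turn. By induction each agent is granted a given item with probability at most $1/(4|R|)$, so $\xi\ge1-n/(8|R|)\ge1/4$ and the rule is well defined. An agent that is granted nothing receives its own item of $Z$, and agents $r+1,\dots,n$ receive the remaining items. Every request succeeds with probability exactly $1/4$. So the mechanism is BIC, and its expected welfare is at least $rk/(4n)$.

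Now let $J$ be truthful, and let $L=\lfloor\ln n/(7\ln\ln n)\rfloor$. Let $H_i\subseteq R$ be the set of items named by at least $L$ agents other than $i$, and let $\eta=\Pr[h\in H_i]$. The number of such agents naming $h$ is binomial with mean $4+o(1)$, so $\eta\ge e^{-5}L^{-L}\ge n^{-1/6}$. Changing one valuation changes $|H_i|$ by at most $1$. By the Efron--Stein inequality its variance is at most $n$, and hence $\Pr[\,|H_i|<\eta|R|/2\,]=O(n^{-2/3})$.

Let $\mu_i=\frac1k\sum_{j\in Q}J_i(e_j,\uu_{-i})_j$. Call agent $i$ \emph{crowded} if it names an item of $H_i$. An agent with valuation $c_{j,h}$ could report $e_j$. So the expected total utility of the crowded agents is at least
\[
\sum_i\pi\delta\,\EE\Big[\frac{|H_i|}{|R|}\,\mu_i\Big]\ge\frac{\pi\delta\eta}2\sum_i\big(\EE[\mu_i]-O(n^{-2/3})\big).
\]
On the other hand, every item named by a crowded agent is named by more than $L$ crowded agents, and the expected number of crowded agents is at most $\eta n$. So the same utility is at most $1+\delta k+\delta\eta n/L$. Comparing the two bounds gives
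\[
\frac1n\sum_i\EE[\mu_i]=O\Big(\frac1{\delta\eta n}+\frac k{\eta n}+\frac1L+n^{-2/3}\Big)=O(1/L).
\]
The agents with valuations $e_j$ therefore contribute $\frac kn\sum_i\EE[\mu_i]=O(k/L)$ to the welfare. The others contribute at most $1+\delta n=o(k/L)$. \qed
\end{proof}

Several questions remain. We have not optimized the constants, and the advantage of RA over random priority, of order $n^{1/14}$, is an asymptotic one. It would be useful to know whether rationing also helps in markets of realistic size. We do not claim that RA is itself envy-free, and one may ask whether the ratio $n^{-3/7}$ can be attained with that additional property. Finally, the hard prior of Lemma~\ref{lem:sum} has small support and can be learned from polynomially many samples. The optimal unit-sum ratio for perfect matchings with that many samples is open.

\end{document}
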